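# Route, Audit, Localize: Near-Optimal Win Rate for Bounded Linear Bradley–Terry Preferences from Õ(d) Gold Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data come from inexpensive annotators whose error rates vary across comparisons, and only a few of their labels can be checked against gold labels. We study how many checks are needed. Clean preferences follow a linear Bradley–Terry model in dimension $d$ with bounded logits, and $K$ annotators flip them symmetrically with unknown, instance-dependent probabilities. These probabilities are not modeled. We assume only that some mixture of $Q$ given routing policies has accuracy at least $(1+\gamma)/2$ on every comparison. We give a polynomial-time procedure that uses at most one annotator per comparison and reaches clean win-rate regret $\epsilon$ with $\tilde O(d/(\gamma\epsilon)^2)$ noisy labels and $\tilde O(Kd\log(3Q)/\gamma^2)$ gold labels. The gold budget is polylogarithmic in $1/\epsilon$, whereas gold labels alone require $\Omega(d/\epsilon^2)$. The noisy budget matches the lower bound for known noise up to logarithms. For one annotator, recovering preference strengths to relative accuracy $\alpha$ takes $\tilde\Theta(d/(\alpha\gamma)^2)$ gold labels. Finally, a learner that uses noisy labels through polynomially many statistical queries of inverse-polynomial tolerance needs $\Omega(d)$ gold labels even for the win rate. At inverse-polynomial regret $\epsilon$, it needs $\Omega(1/\epsilon)$ if they are allocated by the Neyman rule.

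## 1 Introduction

### 1.1 Motivation and Challenge

Direct Preference Optimization (DPO) fits a policy to pairwise judgments (Rafailov et al., 2023), so it inherits the errors of the people who supply them. Xie et al. (2026) propose treating annotation as a designed experiment. They fit each annotator's instance-dependent error rate on gold labels, route comparisons accordingly, and correct the loss. Their policy guarantee assumes that the correction is exactly specified. It does not account for the gold labels needed to learn the correction, and they leave multi-round designs open.

The economics of such a pipeline depend on this missing quantity. *As the target regret decreases, must the gold budget grow polynomially, or can inexpensive labels do nearly all the additional work?*

There are three obstacles. First, an arbitrary error-rate function cannot be learned from a finite gold sample. Second, the last comparisons to be decided are near-ties, where a gold label is almost a fair coin. Third, dispensing with gold labels leads to learning under Massart noise, where optimal error is out of reach of efficient statistical query algorithms (Chen et al., 2020; Diakonikolas et al., 2022).

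### 1.2 Solution and Contribution

Call a gold label an *audit* if the annotator's label on the same comparison is also observed. On a near-tie, an audit says almost nothing about which response is better on average, but it still shows whether the annotator erred. Symmetric noise multiplies the preference signal by a reliability factor. Error in measuring that factor therefore causes only a *relative* error in the preference, and a constant relative error preserves its sign.

We turn this observation into a procedure with four components. (i) **Localization** repeatedly halves the range of the undecided preferences. (ii) A **symmetrized gold pilot** removes the nonlinearity of the logistic link. (iii) **Spectral routing** finds a router that is reliable in every feature direction. (iv) **Audit-based correction** solves a linear system while inspecting few of its terms. No error-rate function is estimated.

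For bounded linear Bradley–Terry preferences, symmetric flips, and a router class containing a reliable member, we prove the following.

1. A gold budget polylogarithmic in $1/\epsilon$ suffices for win-rate regret $\epsilon$ in polynomial time, for every distribution of comparisons (Theorem 1).
2. The noisy-label rate is optimal up to logarithms. For one annotator, so is the gold cost of relative accuracy. This also gives the minimax DPO regret in both budgets when preferences are weak (Theorem 2 and Corollary 2).
3. In the statistical query model, order $d$ gold labels are necessary. Polynomially many in $1/\epsilon$ are necessary if they are not paired with noisy labels, or if they follow the Neyman allocation of Xie et al. (Theorem 3).

Appendix A compares these results with earlier work. Appendices B–D contain the proofs.

## 2 Preliminaries and Problem Setup

Section 2.1 defines the preference model and the losses. Section 2.2 describes the annotators and the labeling protocol.

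### 2.1 Pairwise preferences and regret

A comparison $Z\sim p_Z$ consists of a prompt and two responses. It has a known feature vector $x(Z)\in\mathbb R^d$ with $\|x(Z)\|\le1$, and a clean label $L^*\in\{\pm1\}$. We write $u_\theta(Z)=x(Z)^\top\theta$ for half the DPO score of a log-linear policy.

**Assumption 1 (Bounded linear preferences).** *A known compact convex set $\Theta$ satisfies $\|\theta\|\le R$ and $|u_\theta(z)|\le B$ for all $\theta\in\Theta$ and all $z$, where $R\ge B\ge1$. For some $\theta^*\in\Theta$, with $u^*=u_{\theta^*}$, we have $\mathbb E[L^*\mid Z]=\tanh u^*(Z)$.*

The clean win-rate regret is the excess probability of disagreeing with $L^*$:
$$\mathrm{Reg}_{\rm win}(\theta)=\mathbb E\big[|\tanh u^*|\,\mathbf 1\{\operatorname{sign}u_\theta\ne\operatorname{sign}u^*\}\big].$$
The DPO regret $\mathrm{Reg}_{\rm dpo}(\theta)$ is the excess of the clean logistic risk $\mathbb E[\log(2\cosh u_\theta)-L^*u_\theta]$. It lies between $1/(2\cosh^2B)$ and $1/2$ times $\mathbb E(u_\theta-u^*)^2$.

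We control both through the error that exceeds a relative tolerance $\alpha$:
$$\mathcal E_\alpha(\theta)=\mathbb E\big(|u_\theta-u^*|-\alpha|u^*|\big)_+^2 .$$
A wrong sign implies $|u_\theta-u^*|\ge|u^*|$. Together with $(a+b)^2\le2a^2+2b^2$, this gives
$$\mathrm{Reg}_{\rm win}\le2\sqrt{\mathcal E_{1/2}},\qquad \mathrm{Reg}_{\rm dpo}\le\alpha^2\,\mathbb E u^{*2}+\mathcal E_\alpha. \tag{1}$$

### 2.2 Annotators, routing and audits

Annotator $k\in\{1,\dots,K\}$ flips $L^*$ with probability $\varepsilon_k(Z)$, independently of $L^*$ given $Z$. This is the noise mechanism of Xie et al. (2026), without their parametric form.

A router sends $z$ to annotator $k$ with probability $q(k\mid z)$. Its reliability is $g_q(z)=\sum_kq(k\mid z)(1-2\varepsilon_k(z))$. The routed label $\tilde L$ and its agreement $S=\tilde LL^*$ with the gold label satisfy
$$\mathbb E[\tilde L\mid Z]=g_q(Z)\tanh u^*(Z),\qquad \mathbb E[S\mid Z]=g_q(Z).$$

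**Assumption 2 (A reliable router exists).** *The class $\mathcal Q$ is the convex hull of $Q$ given routers. For a known $\gamma\in(0,1]$, some unknown $q^*\in\mathcal Q$ has $g_{q^*}(z)\ge\gamma$ for all $z$.*

Each annotator may be worse than chance on large regions, and the functions $\varepsilon_k$ need no regularity.

The learner receives $N$ independent unlabeled comparisons. It may send each to at most one annotator, once, and may buy the gold label $L^*$ of any of them. All choices may be adaptive.

Throughout, $\tilde O$ hides $e^{O(B)}$ and powers of $\log(RdN/\delta)$, where $\delta$ is the failure probability. We write $\|v\|_A^2=v^\top Av$. We use real arithmetic and count the convex programs below, including feasibility over $\Theta$, as polynomial-time steps.

## 3 Method

Section 3.1 gives the outer loop, and Sections 3.2–3.4 give its estimators. Write $x_i=x(Z_i)$ and $u_i=u^*(Z_i)$. Fix $\alpha\in(0,1/2]$ and a sufficiently large absolute constant $C_0$, and set
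$$\iota=\lceil\log(10RdN/\delta)\rceil,\qquad \Lambda=e^{C_0B}\iota,\qquad \lambda=e^{-4\iota},\qquad H=K\log(3Q).$$

### 3.1 Localization to near-ties

Each comparison carries an interval for $u_i$, initially $[-B,B]$. The active set $\mathcal A$ initially contains all comparisons. Round $j=1,\dots,2\iota$ uses
$$h=B2^{-j},\qquad \tau=\gamma^2h^2/\Lambda^3,$$
and has three steps.

1. **Design.** With $V=\lambda I+\sum_{i\in\mathcal A}w_ix_ix_i^\top$, maximize
$$F(w)=\log\det(V/\lambda)-\tau\sum_iw_i\quad\text{over }w\in[0,1]^{\mathcal A}.$$
While some active $i$ has $\|x_i\|_{V^{-1}}^2>2\tau$, deactivate one such comparison and solve again.

2. **Estimate.** A *batch of rate $p$* contains each active $i$ independently with probability $pw_i$. If $h>\min\{\alpha/32,H^{-1/2}\}$, the round is a *gold round*: draw a batch $P$ of rate 1 and put $\hat u_i=x_i^\top\check\theta_P$, using Section 3.2. Otherwise it is an *audit round*, and Sections 3.3–3.4 produce $\hat u_i$.

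3. **Update.** Give each active comparison the interval $[\hat u_i-h,\hat u_i+h]$. Deactivate it if $|\hat u_i|\ge3h/\alpha$ or if it was placed in a batch.

The output is any $\hat\theta\in\Theta$ for which every $x_i^\top\hat\theta$ lies in the last interval given to $i$. If none exists, or if the gold budget of Theorem 1 would be exceeded, return any point of $\Theta$.

### 3.2 Symmetrized gold pilot

For a batch $P$ of rate $p$, buy its gold labels, draw independent $E_i\sim\mathrm{Exp}(1)$, and compute
$$\check\theta_P=\arg\min_{\theta\in\mathbb R^d}\ \sum_{i\in P}\big(E_i-B-1-L_i^*x_i^\top\theta\big)_+^2+p\lambda\|\theta\|^2. \tag{2}$$
The exponential margins cancel the logistic odds. Near $\theta^*$, the problem becomes a regression with exactly symmetric noise, which lets us control its bias (Lemma 2).

### 3.3 Spectral routing

An audit round draws the following batches:

- $T$, of rate $1/2$;
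- $P_0$, of rate $p_0=Hh^2/\Lambda^2$;
- $P_1,\dots,P_\iota$, each of rate $p_1=h^2/(\alpha^2\Lambda)$.

The rates sum to at most one. We make the batches disjoint by using one categorical draw per comparison.

Send each $i\in P_0$ to a uniformly random annotator $A_i$ and audit the label, obtaining $S_i$. Define
$$\hat\Gamma(q)=\lambda I+\frac K{p_0}\sum_{i\in P_0}q(A_i\mid Z_i)\,S_i\,x_ix_i^\top .$$
Choose $\hat q\in\mathcal Q$ to maximize the least eigenvalue of $V^{-1/2}\hat\Gamma(q)V^{-1/2}$. This is a semidefinite program. Route the comparisons in $T$ by $\hat q$ and collect their noisy labels.

### 3.4 Audit-based correction

Write $u\coth u=\sum_{l\ge0}c_lu^l$ for $|u|<\pi$. Here $c_0=1$, the odd coefficients vanish, and $|c_{2k}|=2\sum_{n\ge1}(\pi n)^{-2k}\le1$. Let $U_{li}$ be $x_i^\top\check\theta_{P_l}$ clipped to $[-\frac12,\frac12]$. Put
$$\hat r_i=\sum_{l=0}^{\iota}c_l\prod_{k=1}^lU_{ki},\qquad b=\sum_{i\in T}\tilde L_i\hat r_ix_i,\qquad \Gamma=\frac\lambda2I+\sum_{i\in T}S_ix_ix_i^\top .$$
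The multiplier $\hat r_i$ converts the mean $\tanh u_i$ into $u_i$.

Computing $\bar\theta=\Gamma^{-1}b$ directly would require auditing all of $T$. Instead, set $\eta=\gamma\alpha^2/(d\Lambda)$, start at $\theta_0=0$, and iterate
$$\theta_{t+1}=\theta_t+\eta V^{-1}\Big(b-\frac\lambda2\theta_t-|T|\,S_{i_t}x_{i_t}x_{i_t}^\top\theta_t\Big) \tag{3}$$
for $t_*=\lceil\Lambda/(\eta\gamma)\rceil$ steps. The indices $i_t$ are independent and uniform on $T$, so each step costs at most one audit. If $T$ is empty, keep $\theta_t=0$.

Run (3) independently $\lceil\Lambda\rceil$ times, and let $\hat u_i$ be the median of the values $x_i^\top\theta_{t_*}$.

## 4 Theoretical Investigation

Section 4.1 gives the guarantee for this procedure. Sections 4.2 and 4.3 give statistical and computational limits.

### 4.1 Clean preference recovery

**Theorem 1 (Recovery with few gold labels).** *Suppose Assumptions 1 and 2 hold. Let $\alpha\in(0,1/2]$, $\delta\in(0,1)$ and $N\ge d/\gamma^2$. The procedure of Section 3 uses at most $N$ noisy labels and*
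$$\tilde O\Big(\frac d{\gamma^2}\Big(\frac1{\alpha^2}+K\log(3Q)\Big)\Big)$$
*gold labels. It runs in time polynomial in $N,K,Q,e^B,1/\alpha$ and $\log(R/\delta)$. With probability at least $1-\delta$,*
$$\mathcal E_\alpha(\hat\theta)\le\tilde O\Big(\frac d{\gamma^2N}\Big).$$

The two budgets have separate roles. Gold labels set the relative error, and noisy labels set the additive error. The numbers of annotators and routers do not enter the additive error.

**Corollary 1 (Win rate).** *Under the same assumptions, $\tilde O(Kd\log(3Q)/\gamma^2)$ gold labels give, with probability at least $1-\delta$,*
$$\mathrm{Reg}_{\rm win}(\hat\theta)\le\tilde O\big(\sqrt{d/(\gamma^2N)}\big).$$
*If also $\mathbb P(0<|u^*|\le t)=O(t^a)$ for some $a>0$, the same procedure attains $\tilde O\big((d/(\gamma^2N))^{(1+a)/(2+a)}\big)$ without knowing $a$.*

The first claim is (1) with $\alpha=1/2$. For the second, splitting at $|u^*|=t$ gives $\mathrm{Reg}_{\rm win}\le O(t^{1+a})+4\mathcal E_{1/2}/t$, and we optimize over $t$.

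### 4.2 Optimality of the two budgets

**Theorem 2 (Statistical lower bounds).** *Let $K=Q=B=1$, $R=\sqrt d$, $\gamma\le1/4$ and $s\in(0,1]$. Consider any adaptive learner with unlimited unlabeled comparisons, at most $N$ noisy labels and at most $m$ gold labels. Each statement below holds on some instance that satisfies Assumptions 1 and 2 and has $|u^*|\le s$.*

*(a) Put $t=\min\{s,\sqrt{d/(8(m+\gamma^2N))}\}$. Even when the noise is known,*
$$\mathbb E\,\mathrm{Reg}_{\rm win}\ge t/8,\qquad \mathbb E\,\mathcal E_{1/2}\ge t^2/16.$$

*(b) If $s\le\gamma$, $\alpha\le1/8$ and $m\le d/(700\alpha^2\gamma^2)$, then for every $N$,*
$$\mathbb E\,\mathcal E_\alpha\ge\alpha^2s^2/4.$$

By (a), small win-rate regret $\epsilon$ requires $m+\gamma^2N=\Omega(d/\epsilon^2)$. By (b), noisy labels cannot replace the $d/(\alpha\gamma)^2$ gold labels in Theorem 1.

**Corollary 2 (Minimax DPO regret).** *In the setting of Theorem 2, let $s\le\gamma$, $N\ge d/(\gamma s)^2$ and $(d/\gamma^2)\,\mathrm{polylog}(N)\le m\le\gamma^2N$, for a sufficiently large polylogarithmic factor. Over instances with $\mathbb Eu^{*2}\le s^2$, the minimax expected DPO regret is*
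$$\tilde\Theta\Big(\frac d{\gamma^2}\Big(\frac{s^2}m+\frac1N\Big)\Big).$$

For the upper bound, apply Theorem 1 and (1) with $\alpha^2=\tilde\Theta(d/(\gamma^2m))$ and $\delta=1/N$. For the lower bound, apply (a), and apply (b) with $\alpha^2=d/(700\gamma^2m)$.

### 4.3 Necessity of targeted audits

With one reliable annotator and unlimited computation, minimizing the noisy zero-one loss attains the square-root win-rate bound without gold labels. A gold lower bound for this task must therefore be computational.

A *statistical query* of tolerance $\upsilon$ is a function $f(Z,\tilde L)\in[-1,1]$. It is answered by any number within $\upsilon$ of its expectation (Kearns, 1998).

**Theorem 3 (Statistical query lower bound).** *For every $\gamma\in(0,1)$ and $C>0$ there is $c>0$ such that the following holds for all large $d$, all $s\in(0,c]$ and all $\omega\in(0,1/2]$. Let $K=Q=B=R=1$. Suppose a learner knows $p_Z$ and adaptively uses at most*

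1. *$e^{cd}$ statistical queries of tolerance $d^{-C}$;*
2. *$cd$ audits on comparisons of its choice;*
3. *$cd/s^2$ gold labels on comparisons of its choice, without their noisy labels;*
4. *$cd/\omega$ audits on comparisons drawn from $p_Z$, or from the Neyman distribution proportional to $\sqrt{\varepsilon_1(1-\varepsilon_1)}\,p_Z$.*

*Then, for some instance satisfying Assumptions 1 and 2 and some valid query answers, its win-rate regret exceeds $\omega s/d$ with probability at least $1/2$. This holds even if it may output an arbitrary classifier.*

Thus the factor $d$ in Corollary 1 is necessary in this model. Now take $\epsilon=d^{-A}$ for a fixed $A>1$. The choice $\omega=1/2$, $s=2d\epsilon$ shows that a learner relying on unpaired gold labels needs $\Omega(1/(d\epsilon^2))$ of them. The choice $s=c$, $\omega=d\epsilon/c$ shows that one relying on Neyman audits needs $\Omega(1/\epsilon)$, even if the allocation uses the true error rates. Our procedure needs $\tilde O(d)$ in both cases.

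## 5 Discussion

For bounded linear Bradley–Terry preferences with symmetric flips and a reliable router, the gold budget for a near-optimal win rate is almost independent of the target accuracy. No model of the annotators is required.

The result has clear limits. The factor $e^{O(B)}$ excludes deterministic clean labels. The method needs the gold label to be the same latent label that the annotator may have flipped, and it does not cover flips that depend on that label. The exponential saving concerns the win rate and relative accuracy; by Corollary 2, vanishing DPO regret still requires a polynomially growing gold budget in the worst case. We have not imposed annotator capacities, optimized logarithmic factors or run experiments. Nonlinear policy classes remain open.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science*, 382.

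Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107.

Bross, I. (1954). Misclassification in 2×2 tables. *Biometrics*, 10.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., and Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. *arXiv:2501.09851*.

Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. *arXiv:2006.04787*.

Chowdhury, S. R., Kini, A., and Natarajan, N. (2024). Provably robust DPO: Aligning language models with noisy feedback. *arXiv:2403.00409*.

Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13.

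Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. In *STOC*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Dong, Z., Hou, X., Wu, R., and Zhang, L. (2026). Labels or preferences? Budget-constrained learning with human judgments over AI-generated outputs. *arXiv:2601.13458*.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42.

Jun, K.-S., Jain, L., Mason, B., and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to linear bandits. *arXiv:2011.11222*.

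Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Luo, B., Kesireddy, P. V. V., and Vallepu, A. (2026). Reliability-weighted direct preference optimization: Penalized weights for robust preference learning. *arXiv:2610.41588*.

Mason, B., Jun, K.-S., and Jain, L. (2022). An experimental design approach for regret minimization in logistic bandits. *arXiv:2202.02407*.

Rafailov, R., Sharma, A., Mitchell, E., Manning, C. D., Ermon, S., and Finn, C. (2023). Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*.

Rosner, B., Willett, W. C., and Spiegelman, D. (1989). Correction of logistic regression relative risk estimates and confidence intervals for systematic within-person measurement error. *Statistics in Medicine*, 8.

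Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Xie, Z., Ma, X., and Wang, J. (2026). Correct, route, calibrate: Efficient preference optimization from noisy, heterogeneous human feedback. In *NeurIPS*.

Zhang, C. and Chaudhuri, K. (2015). Active learning from weak and strong labelers. *arXiv:1510.02847*.

Zrnic, T. and Candès, E. J. (2024). Active statistical inference. In *ICML*.

## A Related Work

**DPO with noisy labels.** Chowdhury et al. (2024) correct a known constant flip rate. Xie et al. (2026) introduce the routing and gold-calibration setting used here, with guarantees under a correctly specified posterior. Luo et al. (2026) allow feature-dependent flips and prove consistency in fixed dimension, given growing signal strength and a consistent initial direction. Theorem 1 concerns bounded signals and needs neither a noise model nor an initial fit.

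**Massart noise.** With one annotator, our noisy labels follow a Massart generalized linear model with link $\gamma\tanh$. Under margin conditions, the efficient algorithms of Chen et al. (2020) and Chandrasekaran et al. (2025) match the noisy error of the *noisiest* admissible annotator. That guarantee does not make the clean regret vanish. Theorem 3 builds on the hidden-direction method of Diakonikolas et al. (2017) and the moment matching for biased halfspaces of Diakonikolas et al. (2022). It adds the three kinds of gold access.

**Validation samples and weak labelers.** Attenuation under misclassification, and the use of validation data to correct attenuation, are classical (Bross, 1954; Rosner et al., 1989). They are the origin of the relative-error idea used here. Prediction-powered and active inference reduce the variance of estimates whose error still decays as the inverse square root of the gold budget (Angelopoulos et al., 2023; Zrnic and Candès, 2024). Dong et al. (2026) optimize a budget shared between labels and preferences. Zhang and Chaudhuri (2015) save strong labels by assuming a class that predicts where the weak labeler differs from the strong one.

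**Design and elimination.** The outer loop follows layered elimination and selective sampling (Auer, 2002; Dekel et al., 2012). The design step combines D-optimality (Kiefer and Wolfowitz, 1960) with outlier removal in the spirit of Dunagan and Vempala (2004). The cancellation of odds in (2) is related to case-control sampling (Fithian and Hastie, 2014). We use (2) because the pointwise bounds for logistic maximum likelihood in Jun et al. (2021) need order $d^2$ labels, a cost that Mason et al. (2022) connect to bias.

## B Proof of Theorem 1

In this appendix, $\lesssim$ hides factors $e^{O(B)}$ that do not depend on $C_0$. Since $\iota/\Lambda=e^{-C_0B}$, a large $C_0$ overcomes these factors. "With high probability" (w.h.p.) means with probability at least $1-e^{-10\iota}$. Since $N\le e^\iota$, union bounds over the pool only change constants.

We use two concentration inequalities.

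**(M)** (Tropp, 2012.) Let $X_i$ be independent symmetric $d\times d$ matrices with $\|X_i\|\le v$ and $\sum_i\mathbb EX_i^2\preceq vI$. For $t\le1$,
$$\mathbb P\Big(\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|>t\Big)\le2d\,e^{-t^2/(4v)}.$$

**(L)** (Bobkov and Ledoux, 1997.) Let $f$ be a function of independent standard Laplace variables that is 1-Lipschitz in the Euclidean norm. Then $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct}$ for absolute constants $C,c>0$.

In B.1–B.5 we fix a round and condition on the unlabeled pool and all earlier rounds. No label of an active comparison has been observed, so these labels retain their original independent laws. Write $y_i=V^{-1/2}x_i$.

### B.1 Design and batches

**Lemma 1.** *The design step deactivates at most $6d\iota/\tau$ comparisons and ends with $\sum_iw_i\le d/\tau$. For each batch $P$ of rate $p$, put $V_P=p\lambda I+\sum_{i\in P}x_ix_i^\top$. Then w.h.p.*
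$$|P|\le2pd/\tau,\qquad \tfrac p2V\preceq V_P\preceq2pV. \tag{4}$$

*Proof.* The function $F$ is concave, and $\partial_iF=\|y_i\|^2-\tau$. At a maximizer $w$, every feasible $w'$ satisfies $\partial_kF(w)(w_k'-w_k)\le0$ for each $k$.

If $\|y_i\|^2>2\tau$, then $w_i=1$. Concavity gives $F(w')\le F(w)-\tau$ whenever $w_i'=0$. Each deletion therefore lowers the maximum by at least $\tau$. The maximum always lies between $0$ and $d\log(1+N/\lambda)\le6d\iota$, which bounds the number of deletions.

At the final maximizer, $w_i>0$ implies $\|y_i\|^2\ge\tau$. Hence $\tau\sum_iw_i\le\sum_iw_i\|y_i\|^2\le d$.

Every batch has $\tau/p\le1/\Lambda$. The bound on $|P|$ follows from Chernoff's inequality. The matrix bound follows from (M) with $X_i=p^{-1}\mathbf 1\{i\in P\}y_iy_i^\top$, $v=2\tau/p$ and $t=1/2$. ∎

Under (4), every active $i$ has $\|x_i\|_{V_P^{-1}}\le2\sqrt{\tau/p}$. For batches used in (2), this is at most $2/\Lambda$. For $T$, (4) gives
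$$\sum_{i\in T}y_iy_i^\top\preceq I,\qquad \tau|T|\le d. \tag{5}$$

### B.2 The gold pilot

**Lemma 2.** *Fix a batch $P$ with $\|x_i\|_{V_P^{-1}}\le2/\Lambda$ for all $i\in P$. On an extended probability space there are independent standard Laplace variables $\zeta=(\zeta_i)_{i\in P}$ and a map $\theta^\circ$ such that*

1. *$\|\theta^\circ(\zeta)-\theta^\circ(\zeta')\|_{V_P}\lesssim\|\zeta-\zeta'\|$ for all $\zeta,\zeta'$;*
2. *$\|\mathbb E\theta^\circ(\zeta)-\theta^*\|_{V_P}\lesssim e^{-\iota}$;*
3. *$\check\theta_P=\theta^\circ(\zeta)$ w.h.p.*

*Proof.* **Symmetry.** Define $W_i=L_i^*(E_i-B-L_i^*u_i)_+$. For $\ell=\pm1$ and $t\ge0$, the bound $|u_i|\le B$ gives
$$\mathbb P(\ell W_i>t)=\frac{e^{\ell u_i}}{2\cosh u_i}\,e^{-(t+B+\ell u_i)}=\frac{e^{-B-t}}{2\cosh u_i}.$$
So $W_i$ is symmetric. Using independent extra randomness, we may write
$$W_i=\operatorname{sign}(\zeta_i)\big(|\zeta_i|-B-\log\cosh u_i\big)_+,$$
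which is a 1-Lipschitz function of a standard Laplace variable $\zeta_i$.

Put $\Delta=\theta-\theta^*$ and $\mathcal K=\{\Delta:|x_i^\top\Delta|\le1\text{ for all }i\in P\}$. On $\mathcal K$,
$$(E_i-B-1-L_i^*x_i^\top\theta)_+=(|W_i-x_i^\top\Delta|-1)_+ .$$
Indeed, both sides vanish if $W_i=0$, and otherwise both equal $(|W_i|-1-L_i^*x_i^\top\Delta)_+$. Half the objective (2) therefore agrees on $\mathcal K$ with
$$\Phi_{W,\xi}(\Delta)=\tfrac12\sum_{i\in P}(|W_i-x_i^\top\Delta|-1)_+^2+\tfrac12\|\xi-\sqrt{p\lambda}\,\Delta\|^2$$
at $\xi=\xi^*:=-\sqrt{p\lambda}\,\theta^*$. Let $D(W,\xi)$ be the minimizer of $\Phi_{W,\xi}$ over $\mathcal K$. Then $D(-W,-\xi)=-D(W,\xi)$.

**Stability.** Put $\kappa=e^{-2B-2}/2$ and define the symmetric set
$$\mathcal G=\Big\{W:\ p\lambda I+\sum_{i:|W_i|\ge2}x_ix_i^\top\succeq\kappa V_P\Big\}.$$
Since $\mathbb P(|W_i|\ge2)\ge2\kappa$, inequality (M) with $v=4/\Lambda^2$ and $t=\kappa$ shows that $W\in\mathcal G$ w.h.p.

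Terms with $|W_i|\ge2$ are exactly quadratic on $\mathcal K$. Thus, for $W\in\mathcal G$, the function $\Phi_{W,\xi}$ is $\kappa$-strongly convex on $\mathcal K$ in the norm $\|\cdot\|_{V_P}$. Let $D=D(W,\xi)$ and $D'=D(W',\xi')$. Their optimality conditions give
$$\kappa\|D'-D\|_{V_P}^2\le\big\langle\nabla\Phi_{W,\xi}(D')-\nabla\Phi_{W',\xi'}(D'),\,D'-D\big\rangle\le\|(W,\xi)-(W',\xi')\|\,\|D'-D\|_{V_P}.$$
The last step uses Cauchy–Schwarz and the fact that $\frac12(|t|-1)_+^2$ has a 1-Lipschitz derivative.

So $D$ is $1/\kappa$-Lipschitz on $\mathcal G\times\mathbb R^d$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. The odd part $\bar D$ of such an extension is still $1/\kappa$-Lipschitz and agrees with $D$ on $\mathcal G\times\mathbb R^d$.

**Conclusion.** Set $\theta^\circ=\theta^*+\bar D(W,\xi^*)$. Property 1 follows. Property 2 follows from $\mathbb E\bar D(W,0)=0$ and $\|\xi^*\|\le\sqrt\lambda R\le e^{-\iota}$. By (L), w.h.p. every $i$ in the pool satisfies
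$$|x_i^\top(\theta^\circ-\theta^*)|\lesssim\iota\,\|x_i\|_{V_P^{-1}}. \tag{6}$$
For $i\in P$, this makes the left side less than 1. If also $W\in\mathcal G$, then $D(W,\xi^*)$ is interior to $\mathcal K$. Hence $\theta^\circ$ is a local minimizer of the strictly convex objective (2), and equals $\check\theta_P$. ∎

In a gold round, (6) gives $|\hat u_i-u_i|\lesssim\iota\sqrt\tau$. Thus w.h.p. $|\hat u_i-u_i|\le h$ for every active $i$.

### B.3 Routing

**Lemma 3.** *In an audit round, w.h.p. $\frac\gamma4V\preceq\Gamma\preceq V$.*

*Proof.* The upper bound follows from $\Gamma\preceq V_T$ and (4). For the lower bound, define
$$\Gamma_w(q)=\lambda I+\sum_{i\in\mathcal A}w_ig_q(Z_i)x_ix_i^\top,\qquad \Gamma_T(q)=\lambda I+2\sum_{i\in T}g_q(Z_i)x_ix_i^\top .$$
Both $\hat\Gamma(q)$ and $\Gamma_T(q)$ have mean $\Gamma_w(q)$. After multiplying by $V^{-1/2}$ on both sides, (M) applies to them with, respectively,
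$$v=\frac{2K\tau}{p_0}=\frac{2\gamma^2}{\Lambda\log(3Q)},\qquad v=4\tau\le\frac{4\gamma^2}{H\Lambda^3}.$$
The first variance bound uses $\mathbb E[K^2q(A_i\mid Z_i)^2]\le K$.

Take a union bound over the $Q$ given routers. Then w.h.p. both matrices lie within $\pm\frac\gamma8V$ of $\Gamma_w(q)$ for each of these routers, and hence for every $q\in\mathcal Q$. Since $\Gamma_w(q^*)\succeq\gamma V$, the choice of $\hat q$ gives successively
$$\hat\Gamma(\hat q)\succeq\tfrac78\gamma V,\qquad \Gamma_w(\hat q)\succeq\tfrac34\gamma V,\qquad \Gamma_T(\hat q)\succeq\tfrac58\gamma V.$$

Condition on the batches and $\hat q$. The variables $S_i$, $i\in T$, are independent with means $g_{\hat q}(Z_i)$. By (5) and (M) with $v=2\tau$ and $t=\gamma/16$, w.h.p. $2\Gamma\succeq\Gamma_T(\hat q)-\frac\gamma8V\succeq\frac\gamma2V$. ∎

### B.4 The corrected linear system

In B.4 and B.5, assume that every active comparison satisfies
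$$|u_i|\le s:=8h/\alpha. \tag{7}$$
We verify this in B.6. In an audit round, $s\le1/4$. We work on the events of Lemmas 1 and 3.

**Lemma 4.** *W.h.p., $|x_j^\top\bar\theta-u_j|\le h/2$ for every active $j$.*

*Proof.* Condition on the batches, the routing data, and the variables $S_i$ for $i\in T$. Flips are independent of clean labels. The clean labels in $T,P_1,\dots,P_\iota$ therefore remain independent with means $\tanh u_i$.

By Lemma 2, we may replace the pilots by their independent versions $\theta_l^\circ$. We record two properties of the resulting multipliers.

*Bias.* The variable $X=x_i^\top(\theta_l^\circ-\theta^*)$ has Lipschitz constant $\lesssim1/\Lambda$ and satisfies $|\mathbb EX|\le e^{-\iota}$. Clipping changes $u_i+X$ by at most $(|X|-\frac14)_+$, whose mean is at most $e^{-\iota}$ by (L). Thus $|\mathbb EU_{li}-u_i|\le2e^{-\iota}$. By independence of the pilots,
$$|\mathbb E\hat r_i-u_i\coth u_i|\le2e^{-\iota}\sum_{l\ge1}l\,2^{1-l}+\sum_{l>\iota}4^{-l}\le9e^{-\iota}. \tag{8}$$

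*Smoothness.* Since $|U_{li}|\le1/2$, we have $|\hat r_i|\le2$ and $|\partial\hat r_i/\partial U_{li}|\le2^{2-l}$.

Now fix $j$ and put $a_i=S_ix_j^\top\Gamma^{-1}x_i$ for $i\in T$. Lemma 3 and (5) give $\|a\|^2\le32\tau/\gamma^2=32h^2/\Lambda^3$. Because $\tilde L_i=S_iL_i^*$,
$$\begin{aligned}x_j^\top(\bar\theta-\theta^*)={}&\sum_{i\in T}a_i\hat r_i(L_i^*-\tanh u_i)+\sum_{i\in T}a_i\tanh u_i\,(\hat r_i-\mathbb E\hat r_i)\\&+\sum_{i\in T}a_i\tanh u_i\,(\mathbb E\hat r_i-u_i\coth u_i)-\frac\lambda2x_j^\top\Gamma^{-1}\theta^* .\end{aligned}$$

Given the pilots, Hoeffding's inequality bounds the first term by $O(\sqrt\iota\,\|a\|)$ w.h.p.

The second term has mean zero. Changing $\theta_l^\circ$ by a vector $\Delta$ changes it by at most
$$2^{2-l}s\|a\|\,\|\Delta\|_V\le2^{2-l}s\|a\|\sqrt{2/p_1}\,\|\Delta\|_{V_{P_l}}.$$
Since $s/\sqrt{p_1}=8\sqrt\Lambda$, its Lipschitz constant in all the Laplace variables is $\lesssim h/\Lambda$. By (L), its absolute value is $\lesssim h\iota/\Lambda$ w.h.p.

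By (8), the third term has absolute value at most $9\sqrt Ne^{-\iota}\|a\|\le9\|a\|$. The fourth has absolute value at most $(2/\gamma)\sqrt{2\tau\lambda}\,R\lesssim h\Lambda^{-3/2}$.

The total is $\lesssim h\iota/\Lambda$, which is at most $h/2$ for large $C_0$. ∎

### B.5 Solving the system with few audits

**Lemma 5.** *On the event of Lemma 4, w.h.p. $|\hat u_j-x_j^\top\bar\theta|\le h/2$ for every active $j$.*

*Proof.* Condition on everything except the indices $i_t$. Put
$$e_t=V^{1/2}(\theta_t-\bar\theta),\qquad G=I-\eta V^{-1/2}\Gamma V^{-1/2},\qquad v_t=\max_{j\in\mathcal A}\mathbb E(y_j^\top e_t)^2 .$$
Then $e_{t+1}=Ge_t+\eta\nu_t$, where
$$\nu_t=\sum_{i\in T}S_iy_ix_i^\top\theta_t-|T|\,S_{i_t}y_{i_t}x_{i_t}^\top\theta_t$$
is a martingale difference. By Lemma 3, $\|G\|\le\rho:=1-\eta\gamma/4$.

Lemma 4 and (7) give $|x_i^\top\bar\theta|\le2s$. Hence, for any fixed vector $a$, (5) yields
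$$\mathbb E(a^\top\nu_t)^2\le|T|\sum_{i\in T}(a^\top y_i)^2\,\mathbb E(x_i^\top\theta_t)^2\le|T|\,\|a\|^2(8s^2+2v_t).$$
This is where localization saves gold labels: the audit noise scales with $s$.

Also $\|e_0\|\le(4/\gamma)\|V^{-1/2}b\|\le8\sqrt{|T|}/\gamma$, so $2\tau\|e_0\|^2\le128d/\gamma^2\le128N$. Expand the recursion and use orthogonality of martingale differences. With $\|y_j\|^2\le2\tau$, $\tau|T|\le d$ and $\rho^2\le\rho$, we obtain
$$v_t\le\bar v_t:=128N\rho^t+2d\eta^2\sum_{k<t}\rho^{t-1-k}(8s^2+2v_k).$$
Consequently,
$$\bar v_{t+1}\le(\rho+4d\eta^2)\bar v_t+16d\eta^2s^2\le(1-\eta\gamma/8)\bar v_t+16d\eta^2s^2 .$$
It follows that
$$v_{t_*}\le128Ne^{-\Lambda/8}+\frac{128d\eta s^2}{\gamma}=128Ne^{-\Lambda/8}+\frac{2^{13}h^2}{\Lambda}\le\frac{h^2}{40},$$
where the last step uses $h\ge e^{-2\iota}$ and $N\le e^\iota$.

By Markov's inequality, one run errs by more than $h/2$ at $j$ with probability at most $1/10$. By Hoeffding's inequality, the median does so with probability at most $e^{-0.32\Lambda}$. A union bound over $j$ finishes the proof. ∎

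### B.6 Completing the proof

**Validity.** Condition (7) holds in the first round. Whenever it holds, the preceding lemmas show that the new intervals all contain their $u_i$. A comparison that remains active then has $|u_i|\le3h/\alpha+h\le4h/\alpha$, which is (7) for the next round. A union bound over the $O(\iota^2)$ events used shows that all intervals are valid, and (4) holds throughout, with probability at least $1-\delta/2$. On this event $\theta^*$ is feasible, so $\hat\theta$ exists.

**Gold labels and time.** By (4), the gold rounds cost at most
$$\sum_{h>\min\{\alpha/32,\,H^{-1/2}\}}\frac{2d\Lambda^3}{\gamma^2h^2}=O\Big(\frac{d\Lambda^3}{\gamma^2}(\alpha^{-2}+H)\Big).$$
An audit round spends at most $2d\Lambda H/\gamma^2$ gold labels on routing, $2\iota d\Lambda^2/(\alpha\gamma)^2$ on pilots, and $O(d\Lambda^3/(\alpha\gamma)^2)$ on (3). The total is $O(d\Lambda^4(\alpha^{-2}+H)/\gamma^2)$. The design problem is solved at most $N+2\iota$ times, and the other steps take polynomial time.

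**Error on the pool.** Let $f_\theta=(|u_\theta-u^*|-\alpha|u^*|)_+^2$. There are three kinds of comparison.

- A comparison deactivated because $|\hat u_i|\ge3h/\alpha$ has $|u_i|\ge2h/\alpha$ and $|x_i^\top\hat\theta-u_i|\le2h$. Thus $f_{\hat\theta}(Z_i)=0$.
- Each round deactivates at most $8d\iota/\tau$ others, by Lemma 1. Their last intervals have length at most $4h$. Together they contribute at most $128d\iota\Lambda^3/\gamma^2$ per round.
- A comparison still active at the end contributes at most $4/N^2$, since the last $h$ is at most $1/N$.

Hence $\sum_if_{\hat\theta}(Z_i)=O(d\iota^2\Lambda^3/\gamma^2)$.

**Population error.** On $\Theta$, the function $f_\theta$ takes values in $[0,4B^2]$ and is $4B$-Lipschitz in $\theta$. The set $\Theta$ has a $1/N$-net of size at most $e^{d\iota}$. For fixed $\theta$, Chernoff's inequality gives
$$\mathbb P\Big(\frac1N\sum_if_\theta(Z_i)<\frac12\mathcal E_\alpha(\theta)\Big)\le e^{-N\mathcal E_\alpha(\theta)/(32B^2)}.$$
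Thus w.h.p., simultaneously for all $\theta\in\Theta$,
$$\mathcal E_\alpha(\theta)\le\frac2N\sum_if_\theta(Z_i)+O\Big(\frac{B^2d\iota}N\Big).$$
We conclude that $\mathcal E_\alpha(\hat\theta)=O(d\Lambda^5/(\gamma^2N))$ with probability at least $1-\delta$. ∎

## C Proof of Theorem 2

Let $x(Z)$ be uniform on the coordinate vectors, and let $\Theta=[-1,1]^d$. In each coordinate $j$, the pair $(\theta_j^*,g_j)$ of preference and reliability takes one of two values. This defines a cube of $2^d$ instances.

Before each gold label, reveal that comparison's noisy label for free if it has not been seen. Given $\tilde L=\ell$ in coordinate $j$, the gold label has mean $\tanh(\theta_j^*+\ell\operatorname{artanh}g_j)$. The Kullback–Leibler divergence between signs with means $\tanh a$ and $\tanh a'$ is at most $(a-a')^2/2$.

Suppose that switching a coordinate costs divergence at most $k_1$ per noisy label and $k_2$ per gold label in that coordinate. By the chain rule, the transcript divergences from any instance to its $d$ neighbors sum to at most $(N+m)k_1+mk_2$.

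If this sum is at most $d/2$, then Pinsker's and Jensen's inequalities bound the average total variation between neighbors by $1/2$. Every decoder then errs, on some instance, in an expected fraction of at least $1/4$ of the coordinates. This is Assouad's argument.

**(a)** Take $\theta_j^*=\pm t$ and $g_j=\gamma$. Since $\operatorname{artanh}(\gamma\tanh t)\le\gamma t$, we may take $k_1=2\gamma^2t^2$ and $k_2=2t^2$. The sum is at most $4t^2(m+\gamma^2N)\le d/2$. A wrong sign costs at least $t/2$ in win-rate regret and $t^2/4$ in $\mathcal E_{1/2}$ on that coordinate.

**(b)** Take
$$\theta_j^*\in\{s/2,\ (1+8\alpha)s/2\},\qquad g_j=\frac{\gamma\tanh s}{\tanh\theta_j^*}\in[\gamma,2\gamma].$$
The noisy label always has mean $\gamma\tanh s$, so $k_1=0$.

By concavity of $\tanh$ on $[0,\infty)$, the two reliabilities differ by at most $16\alpha\gamma$. The function $\operatorname{artanh}$ is $4/3$-Lipschitz on $[0,1/2]$. The two values of $\theta_j^*+\ell\operatorname{artanh}g_j$ therefore differ by at most $4\alpha s+\frac{64}3\alpha\gamma\le26\alpha\gamma$. So $k_2=338\alpha^2\gamma^2$ is valid, and $mk_2\le d/2$.

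Decode by rounding to the nearer value. A wrong coordinate has error at least $2\alpha s$, while $\alpha|\theta_j^*|\le\alpha s$. It thus costs at least $\alpha^2s^2$ in $\mathcal E_\alpha$. ∎

## D Proof of Theorem 3

Put $a=(1+\gamma)/2$. Choose $c_1\in(0,1)$ so small that
$$\frac{a-c_1}{1+c_1}\ge\gamma,\qquad \frac{a+c_1}{1-c_1}(1+c_1^2)\le1 .$$
We will take $c\le c_1$. Set $b=\frac12\sqrt{\log d}$, $k=\lfloor c_1^2b^2/16\rfloor$ and $\mathcal T=\{t:|t|>c_1b\}$. Let $G$ be standard Gaussian, and take function norms under its law.

**Moment matching.** We construct $\psi$ such that

- $\psi(t)=-at$ on $\mathcal T$;
- $|\psi|\le1$ outside $\mathcal T$;
- $\mathbb E[\psi(G)P(G)]=0$ for all polynomials $P$ of degree at most $k$.

For such $P$, Gaussian hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^k\|P\|_1$. By Cauchy–Schwarz, for large $d$,
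$$\mathbb E\big[|P|(1+|G|)\mathbf 1_{\mathcal T}\big]\le O\big(3^ke^{-c_1^2b^2/8}\big)\|P\|_1\le\tfrac12\|P\|_1 .$$
It follows that $|\mathbb E[aGP\mathbf 1_{\mathcal T}]|\le\mathbb E[|P|\mathbf 1_{\mathcal T^c}]$. By the Hahn–Banach theorem, the functional $P\mapsto\mathbb E[aGP\mathbf 1_{\mathcal T}]$ is represented by a function on $\mathcal T^c$ bounded by 1. Use that function as $\psi$ on $\mathcal T^c$. All three properties hold, and $\|\psi\|_2^2\le2$.

**Instances.** With probability $1-\omega$, the comparison is a tie with $x=0$ and reliability $a$. Otherwise $Z\sim N(0,I_{d-1})$ and
$$x(z)=\rho(z)\,(1,z),\qquad \rho(z)=1/\max\{\|(1,z)\|,2\sqrt d\}.$$
For a unit vector $v$, let $\theta_v=\frac s{2b}(b,-v)$ and $u_v=u_{\theta_v}$. Define the reliability by
$$g_v(z)=\frac{ab+\psi(v^\top z)}{b-v^\top z}\;u_v(z)\coth u_v(z),$$
extended continuously at $v^\top z=b$.

The fraction equals $a$ when $v^\top z\in\mathcal T$. Otherwise, for large $d$, it lies between $\frac{a-c_1}{1+c_1}$ and $\frac{a+c_1}{1-c_1}$. Also $|u_v|\le\|\theta_v\|\le s\le c_1$, so $1\le u_v\coth u_v\le1+c_1^2$. Hence $g_v\in[\gamma,1]$, and both assumptions hold with $\Theta$ the unit ball. Outside the tie,
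$$\mathbb E[\tilde L\mid Z=z]=\frac s{2b}\rho(z)\big(ab+\psi(v^\top z)\big).$$
Call the law obtained by deleting $\psi$ the *null law*.

Since $k+1\ge c_1^2(\log d)/64$, there is a constant $\kappa\in(0,1/4]$ with $\kappa^{k+1}\le d^{-2C}/4$ for all large $d$. Random sampling on the sphere gives a set $\mathcal V$ of at least $e^{\kappa^2d/8}$ unit vectors with pairwise inner products at most $\kappa$ in absolute value.

**A query distinguishes few directions.** The Hermite expansion of $\psi$ begins above degree $k$. For distinct $v,v'\in\mathcal V$ and Gaussian $Z$, it follows that
$$|\mathbb E\,\psi(v^\top Z)\psi(v'^\top Z)|\le2\kappa^{k+1}\le d^{-2C}/2.$$
The expectation of a query under $v$ differs from its null expectation by $\mathbb E[\bar f(Z)\psi(v^\top Z)]$, where $|\bar f|\le1$ and $\bar f$ does not depend on $v$.

Say that the query *distinguishes* $v$ if this difference exceeds $d^{-C}$ in absolute value. If it distinguishes $n$ directions, then Cauchy–Schwarz, applied to their signed sum, gives
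$$n^2d^{-2C}\le2n+n^2d^{-2C}/2.$$
Thus $n\le4d^{2C}$.

**A classifier succeeds for at most one direction.** For distinct $v,v'\in\mathcal V$, consider the event
$$v^\top Z\in[b+1,b+2],\qquad v'^\top Z\le b-1,\qquad \|(1,Z)\|\le2\sqrt d .$$
The first condition has Gaussian probability at least $d^{-1/8-o(1)}$. Given the first, the second has probability at least $1/2$, because $(b+2)/4\le b-1$. The third fails with probability $e^{-\Omega(d)}$.

On this event, $u_v$ and $u_{v'}$ have opposite signs and magnitudes at least $s/(4b\sqrt d)$. The two regrets of any classifier therefore sum to at least $\omega s\,d^{-5/8-o(1)}>2\omega s/d$.

**Gold labels supply too little information.** Define a reference experiment $\mathbb P_0$ that does not depend on $v$. It answers queries by their null expectations and draws random comparisons from $p_Z$. It returns labels from their true law on the tie, and uniform independent signs elsewhere.

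Let $\mathcal B_v$ be the event that some query distinguishes $v$, or that the output has regret at most $\omega s/d$ under $v$. Each transcript belongs to at most $4d^{2C}e^{cd}+1$ of these events. Hence some $v$ satisfies
$$\mathbb P_0(\mathcal B_v)\le(4d^{2C}e^{cd}+1)\,e^{-\kappa^2d/8}.$$

Let $\mathbb P_v$ answer queries by their null expectations but supply gold labels and audits from instance $v$. We bound the conditional second moment, under $\mathbb P_0$, of the likelihood ratio of each observation.

- For a chosen audit it is at most 4, since there are four outcomes.
- For an unpaired gold label it is at most $1+\tanh^2s\le1+s^2$.
- For an audit drawn from $p_Z$ it is at most $1+3\omega$.
- For a Neyman audit it is at most $1+2\omega+16\omega/(1-a^2)$. Indeed, the sampling weight $\sqrt{1-g_v^2}$ is at most 1, equals $\sqrt{1-a^2}$ on the tie, and has mean at least $(1-\omega)\sqrt{1-a^2}$.

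Multiplying these conditional bounds, the likelihood ratio of the whole transcript has second moment at most $e^{C_\gamma cd}$, where $C_\gamma$ depends only on $\gamma$. By Cauchy–Schwarz,
$$\mathbb P_v(\mathcal B_v)^2\le e^{C_\gamma cd}\,\mathbb P_0(\mathcal B_v)\le1/4$$
for small enough $c$ and large $d$.

Finally, let the oracle for instance $v$ return the null expectation whenever that answer is valid, and the true expectation otherwise. The real interaction agrees with $\mathbb P_v$ until a query distinguishes $v$. Its success probability is therefore at most $\mathbb P_v(\mathcal B_v)\le1/2$. ∎
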